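# Let It Sink In, or Not

Claude

*Autonomous unpublished manuscript*

### The Speed of Reference Updating in Advance Purchasing

**ABSTRACT**

A seller commits to an advance price and a spot price. A consumer with linear, belief-based loss aversion follows pure plans and learns her value between the two stages. She enters the spot market with a reference that has only partly adjusted to this news. Faster adjustment weakly raises her willingness to pre-purchase and the seller's maximal profit, for every value distribution, if and only if she is at least as loss averse in money as in consumption ($\lambda^M\ge\lambda^V$). Otherwise, three values suffice to make partial adjustment strictly more profitable than both full adjustment and none. Two values never suffice. Full adjustment always secures the fraction $1/(e(1+\lambda^M))$ of the profit available at any other speed. This is the best guarantee that is uniform in the distribution and in $\lambda^V$, and no other speed has such a guarantee.

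## 1. Introduction

A theater sells tickets months ahead and again shortly before the performance. In between, a patron learns how much she wants to go. If the box office reopens just after she finds out, she still carries her earlier expectations. Having expected to attend makes staying home painful, and having expected to spend nothing makes paying painful. If it reopens weeks later, both feelings may have faded. The theater decides when to reopen.

Lin (2021) studies this market with two possible values and the preferences of Kőszegi and Rabin (2006, 2009). When the reference updates fully, the seller can charge more than the expected value in advance. Lin contrasts this with a reference that never updates, and suggests that a seller could gain by lengthening the interval between the stages. That suggestion leads to a question about the consumer: *for which preferences does more updating always favor the seller, whatever the demand?*

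This paper answers the question in a model that allows any value distribution and any degree of updating. The seller posts two deterministic prices and, as in Lin's analysis, the consumer uses pure plans.

The answer turns on the two coefficients of loss aversion that Lin keeps separate. If $\lambda^M\ge\lambda^V$, every price pair at which the consumer pre-purchases remains such a pair when she updates faster. If $\lambda^V>\lambda^M$, by however little, there is a three-point distribution for which the seller strictly prefers partial updating to both extremes. The usual specification $\lambda^V=\lambda^M$ thus lies exactly on the boundary. With two values, profit is monotone for all coefficients, so the boundary cannot be seen from profits in Lin's model.

The second finding measures the cost of choosing the wrong speed. A stale reference raises profit by a factor of at most $e(1+\lambda^M)$, and this factor is approached as $\lambda^V$ and the distribution vary. In the other direction the factor is unbounded.

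The closest work on pricing holds the reference fixed while news arrives. This includes Karle and Möller (2020) on advance selling, Heidhues and Kőszegi (2014) on random sales, Rosato (2016) on stock-outs, and Karle and Schumacher (2017) on pre-purchase information. My examples borrow the unraveling idea of Heidhues and Kőszegi: buying in a few states makes the consumer attached enough to buy in a few more. Duraj (2018) compares timelines of selling mechanisms under news utility, a different preference model. Gradual adjustment is motivated by Heffetz (2021), and weighting older and newer expectations follows Thakral and Tô (2021). To my knowledge, profit has not previously been ranked across degrees of updating in the advance-purchase game.

Section 2 presents the model and Section 3 the main result. Section 4 bounds the stakes. Section 5 treats two values and random spot offers, and Section 6 concludes. Proofs are in the Appendix.

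## 2. Model

### 2.1 The Advance-purchase Game Form

A seller (he) with zero cost faces a consumer (she) with unit demand. Her value $\omega\ge0$ has distribution $F$ with mean $\mu\in(0,\infty)$. The timing is as follows.

1. The seller commits to an advance price $r\ge0$ and a spot price $p>0$.
2. In stage $T_1$, the consumer pre-purchases at $r$ or waits.
3. She learns $\omega$.
4. In stage $T_2$, if she waited, she buys at $p$ or rejects.

Let $Q(c)=\Pr(\omega\ge c)$ and $w(u)=\sup\{c\ge0:Q(c)>u\}$. We may take $\omega=w(u)$ with $u$ uniform on $(0,1)$, so that low ranks $u$ have high values.

### 2.2 Preference of a Loss-averse Consumer

Formulas abbreviate $\lambda^V$ and $\lambda^M$ to $V$ and $M$. Both are nonnegative and $V+M>0$. Given a reference lottery $(Y,\tau)$ over consumption value and payment, consuming $y$ and paying $t$ yields
$$y-t-V\,\mathbb E(Y-y)^+-M\,\mathbb E(t-\tau)^+ .$$

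A *plan* specifies an action at $T_1$ and an action at $T_2$ for every value, whether or not $T_2$ is reached. All plans are pure.

**Assumption 2.1.** At $T_1$ the reference is the outcome lottery of the consumer's plan. At $T_2$ it puts weight $\kappa\in[0,1]$ on that inherited lottery and weight $1-\kappa$ on the outcome she now intends, given $\omega$.

I call $\kappa$ her *inertia*. Lin's recent-belief reference is $\kappa=0$, and Lin's initial-belief reference is $\kappa=1$. Giving the news longer to sink in corresponds to lowering $\kappa$.

### 2.3 Solution Concept

An action is *credible* if it is optimal given the reference formed by intending it.

**Definition 1.** A plan is a *preferred personal equilibrium* (PPE) if:

(i) at each $T_2$ node, holding the inherited lottery fixed, it prescribes the credible action with the highest utility, and buying in case of a tie;

(ii) its $T_1$ action is credible, given its $T_2$ actions;

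(iii) it maximizes $T_1$ expected utility among the plans satisfying (i) and (ii).

At $\kappa=0$ this is Lin's backward construction. At $\kappa=1$ it is the static PPE with the stated tie-breaking rule.

Let $\mathcal P(\kappa)$ be the set of price pairs at which pre-purchasing is a PPE. Let $\Pi(\kappa)$ be the supremum of expected revenue over all price pairs and all PPEs at those prices. Existence of a pure PPE at every price pair is not asserted, and pairs without one do not enter the supremum.

## 3. Consumer Behavior and Optimal Pricing

### 3.1 The Consumer's Plans

**LEMMA 1.** *With inherited lottery $(Y,\tau)$, the $T_2$-consumer with value $\omega$ buys if and only if*
$$\omega+\kappa V\,\mathbb E\min\{\omega,Y\}\ \ge\ p+\kappa M\,\mathbb E(p-\tau)^+, \tag{1}$$
*where the expectations are over $(Y,\tau)$.*

**Plans to wait.** By (1), a waiting plan buys at the ranks $u<a$, where $a$ is its purchase probability. Call $a$ *$\kappa$-stable* if this plan satisfies Definition 1(i). Define
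$$g_\kappa(a)=\frac{1+\kappa M(1-a)}{1+\kappa Va},\qquad N(a)=\int_a^1w(u)\,du,$$
$$X_a=1+Va,\qquad Z_a=1+M(1-a),\qquad \sigma(u)=1+V(2u-1),$$
and
$$
\begin{aligned}
C(a)&=paZ_a+\int_a^1w(u)\sigma(u)\,du,\\
B(a)&=paZ_a+X_aN(a),\\
K(a)&=B(a)-(1+M)r+Ma\min\{r,p\}.
\end{aligned}
$$
The proof of Lemma 2 shows that $C(a)-r$ is the utility of the pre-purchase plan minus that of waiting plan $a$. It also shows that $K(a)$ is the gain from deviating from plan $a$ to pre-purchase. Say that $a$ *blocks* if $C(a)<r$ and $K(a)\le0$.

**Plan to pre-purchase.** Let $\varphi(z)=\mathbb E\min\{z,\omega\}$, $\psi(z)=z+V\varphi(z)$, and $\hat p=p+M(p-r)^+$. By (1), a consumer who planned to pre-purchase but waited buys at $T_2$ according to the indicator
$$x_\kappa=\mathbf 1\{(1-\kappa)(\omega-p)+\kappa(\psi(\omega)-\hat p)\ge0\}.$$
Put $J_\kappa=\mathbb E[x_\kappa\hat p+(1-x_\kappa)\psi(\omega)]$.

**LEMMA 2.** *A purchase probability $a$ is $\kappa$-stable if and only if $a=Q(pg_\kappa(a))$. Moreover, $(r,p)\in\mathcal P(\kappa)$ if and only if $r\le J_\kappa$ and no $\kappa$-stable plan blocks.*

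The next lemma shows that the seller loses nothing by selling only in advance.

**LEMMA 3.** $\Pi(\kappa)=\sup\{r:(r,p)\in\mathcal P(\kappa)\text{ for some }p\}$.

### 3.2 When Updating Favors the Seller

**PROPOSITION 1.** *Suppose $\lambda^M\ge\lambda^V$. For every $F$ and all $0\le\kappa'<\kappa\le1$,*
$$\mathcal P(\kappa)\subseteq\mathcal P(\kappa')\qquad\text{and}\qquad\Pi(\kappa)\le\Pi(\kappa').$$

The inclusion holds price by price, so the seller need not know $F$ or $\kappa$ to use it. It also applies to each member of a heterogeneous population whose members all have $\lambda^M\ge\lambda^V$.

**PROPOSITION 2.** *Suppose $\lambda^V>\lambda^M$. For every sufficiently small $\kappa_0>0$ there is a distribution with three positive values such that*
$$\Pi(\kappa_0)>\max\{\Pi(0),\Pi(1)\}.$$
*If $\lambda^M>0$, then $\kappa_0$ is the unique maximizer of $\Pi$ for this distribution.*

**COROLLARY 1.** *The following are equivalent:*

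(a) $\lambda^M\ge\lambda^V$;

(b) *for every $F$, the set $\mathcal P(\kappa)$ weakly expands as $\kappa$ falls;*

(c) *for every $F$, $\Pi$ is nonincreasing;*

(d) *for every $F$, full updating maximizes $\Pi$.*

**Why is the boundary at equality?** Attachment to the good and reluctance to pay cancel at the purchase probability
$$m=\frac{M}{V+M},$$
where $g_\kappa(m)=1$. Inertia encourages spot purchases above $m$ and discourages them below $m$. It therefore pushes the purchase probability away from $m$. The seller profits from the consumer's uncertainty about whether she will buy, and this uncertainty is greatest at $1/2$.

If $m<1/2$, inertia moves probabilities between $m$ and $1/2$ toward $1/2$, which can help the seller. If $m>1/2$, a similar opportunity seems to arise between $1/2$ and $m$. The main step of the proof shows that it does not. In that range the advance price is already capped by the credibility of pre-purchasing, and inertia only tightens this cap.

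**Remark 1.** The reversal also occurs for ordinary distributions. Let $\omega$ be uniform on $[0,1]$, with $V=1$ and $M=0$. Then
$$\Pi(0)\le(2/3)^{3/2}\approx0.544,\qquad \Pi(1)\ge16/27\approx0.593.$$

## 4. Seller's Patience vs Haste

When $\lambda^V>\lambda^M$, the best speed depends on demand. A seller who is unsure of demand still has one safe choice.

**PROPOSITION 3.** *Fix $\lambda^M\ge0$.*

(i) *For every $F$, $\lambda^V$ and $\kappa$, we have $\Pi(\kappa)\le e(1+\lambda^M)\,\Pi(0)$.*

(ii) *The supremum of $\Pi(1)/\Pi(0)$ over $F$ and $\lambda^V$ equals $e(1+\lambda^M)$.*

(iii) *For every $\kappa>0$, the infimum of $\Pi(\kappa)/\Pi(0)$ over $F$ and $\lambda^V$ is zero.*

The asymmetry comes from attachment. With any inertia, a consumer who is sufficiently loss averse in consumption can credibly plan to buy in every state. That plan carries no risk of going without the good, so the seller has no such risk to exploit. Full updating removes this form of self-commitment.

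## 5. Further Analysis

### 5.1 Two Values

**PROPOSITION 4.** *If $\omega$ takes two values, then $\Pi$ is nonincreasing for all $\lambda^V$ and $\lambda^M$.*

Lin's suggestion is therefore correct in the two-value model, and the three values in Proposition 2 are the fewest possible.

**Remark 2.** Inertia need not push the advance price below $\mu$, even with two values. Take equally likely values $1$ and $3$, with $V=1$, $M=0$, $\kappa=1$ and $p=2.9$. The only stable plan is $a=1/2$, with $C(a)=2.2$, and $J_1=2.45$. She therefore pre-purchases at $2.2>\mu$. Proposition 6 of Lin (2021), which bounds the advance price by $\mu$ under a static reference, thus needs a stronger condition on $p$ than the one stated there. Its argument requires never purchasing to be an equilibrium, which fails when $p(1+M)$ is below the high value.

### 5.2 Random Spot Offers

Heidhues and Kőszegi (2014) and Rosato (2016) show that random prices and stock-outs exploit a static reference. To allow for these tools, let there be finitely many states, observed at $T_2$. Each state has a value and either a positive spot price or no offer. Prices and values may be correlated in any way.

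**PROPOSITION 5.** *Suppose $\lambda^V=\lambda^M$. In any such spot market, if pre-purchasing at $r\ge\mu$ is a PPE for some inertia $\kappa$, then it is a PPE under full updating.*

## 6. Concluding Remarks

With two committed prices and pure plans, letting the news sink in is always optimal for the seller exactly when monetary losses weigh at least as much as consumption losses. Both sides of this boundary are in use. Equal coefficients are the default of Kőszegi and Rabin (2006). Novemsky and Kahneman (2005) argue that money spent as intended is not felt as a loss, and Balzer and Rosato (2023), among others, set $\lambda^M=0$.

The two specifications can therefore be told apart by varying only the delay between the news and the spot market. Within the model, if a longer delay stops a consumer from pre-purchasing at unchanged prices, then $\lambda^V>\lambda^M$. Mixed plans, and random spot offers with unequal coefficients, are not covered here.

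## Appendix: Proofs

Primes on random variables denote independent copies. I write $B(a;p)$ when the spot price needs to be shown.

**Proof of Lemma 1.** Intending to buy and buying yields
$$\omega-p-\kappa\left[V\mathbb E(Y-\omega)^++M\mathbb E(p-\tau)^+\right].$$
Intending to reject and rejecting yields $-\kappa V\mathbb EY$. Comparing the two gives (1). Taking an action without having intended it only adds a nonnegative loss, so the better of the two actions is credible. ∎

**Proof of Lemma 2.** The left side of (1) is continuous, strictly increasing, and zero at $\omega=0$. The purchase set is therefore $\{\omega\ge c\}$, where $c>0$ gives equality. Under the waiting plan with this purchase set and $a=Q(c)$, we have $\mathbb E\min\{c,Y\}=ca$ and $\mathbb E(p-\tau)^+=(1-a)p$. Equality at $c$ thus means $c=pg_\kappa(a)$, which proves the first claim.

If $Y$ has nonincreasing quantile function $y$, then $\mathbb E(Y'-Y)^+=\int_0^1y(u)(1-2u)\,du$. This is the rank-dependent form studied by Masatlioglu and Raymond (2016). The pre-purchase plan therefore yields $\mu-r-V\int_0^1w(1-2u)\,du$, and plan $a$ yields
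$$\int_0^aw\,du-pa-V\int_0^aw(1-2u)\,du-Mpa(1-a).$$
The difference is $C(a)-r$.

Consider a deviation from plan $a$ to pre-purchase. Material utility changes by $N(a)+pa-r$. The consumption loss falls by $VaN(a)$. The monetary loss changes from $Mpa(1-a)$ to $M(r-a\min\{r,p\})$. The net gain is $K(a)$.

Exactly one pre-purchase plan satisfies Definition 1(i). Deviating from it to wait saves $r$. The deviation costs $\hat p$ where $x_\kappa=1$ and $\psi(\omega)$ elsewhere, so the plan is credible if and only if $r\le J_\kappa$. Condition (iii) then says that no stable plan blocks. ∎

The remaining proofs use the following facts. Let $\Phi_\kappa(a)=Q(pg_\kappa(a))$, a nondecreasing map of $[0,1]$ into itself.

**(F1)** The derivative $\partial g_\kappa(u)/\partial\kappa$ has the sign of $m-u$. Hence, for $\kappa'<\kappa$ and $u\le m$,
$$1\le g_{\kappa'}(u)\le g_\kappa(u)\le Z_u/X_u,$$
and all three inequalities are reversed for $u\ge m$.

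**(F2)** If $\Phi_\kappa(d)\ge d$, then $a=\inf\{u\ge d:\Phi_\kappa(u)\le u\}$ is stable, by Tarski's argument. On $[d,a)$ we have $\Phi_\kappa(u)>u$, and hence $w\ge pg_\kappa$. Taking $d=0$ gives the smallest stable plan. Symmetrically, if $\Phi_\kappa(d)\le d$, there is a stable $a\le d$ with $w\le pg_\kappa$ on $(a,d]$.

**(F3)** If $r\le p$, then $K(a)=X_aN(a)+(pa-r)Z_a$. In particular, $K(a)\le0$ implies $r\ge pa$.

**(F4)** If $(r,p)\in\mathcal P(\kappa)$, then $r\le B(a)$ for every $\kappa$-stable $a$. Indeed, $K(a)>0$ implies $r<B(a)$. Also $C(a)\le B(a)$ by Chebyshev's integral inequality, since $w$ decreases while $\sigma$ increases and has mean $X_a$ on $[a,1]$.

**(F5)** If $a$ is $\kappa$-stable and $r\ge pa$, then $J_\kappa\ge a\hat p$. Replacing plan $a$ by the pre-purchase plan weakly raises the left side of (1) and weakly lowers its right side, so $x_\kappa=1$ at all ranks below $a$.

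**(F6)** Since $\varphi(w(u))=uw(u)+N(u)$,
$$\int_a^1\psi(w)\,du=\int_a^1w\,[1+V(2u-a)]\,du=\int_a^1w\sigma\,du+V(1-a)N(a).$$

**(F7)** The functions $C$ and $K$ are absolutely continuous. Almost everywhere,
$$C'(u)=p[1+M(1-2u)]-w(u)\sigma(u),$$
$$K'(u)=p[1+M(1-2u)]+VN(u)-X_uw(u)+M\min\{r,p\}.$$

**Proof of Lemma 3.** Let waiting plan $a$ be a PPE at $(r_0,p)$. Its revenue is $r:=pa$, and $r\le r_0$ by (F3). It suffices to show that $(r,p)\in\mathcal P(\kappa)$. By (F5), $r\le J_\kappa$.

Suppose a stable $d$ blocks at $r$. By (F3), $d\le a$. If $d=a$, then (F3) gives $N(a)=0$, so $C(a)\ge r$, a contradiction. Hence $d<a$.

Since $K(d)$ decreases in the advance price, $d$ is also credible at $r_0$. Plan $a$ was preferred there, so $C(a)\le C(d)<pa$. This forces $\sigma(a)<0$. But then $a<1/2$ and $C'>0$ on $(0,a)$, which contradicts $C(a)\le C(d)$. ∎

**Proof of Proposition 1.** Here $m\ge1/2$. Fix $(r,p)\in\mathcal P(\kappa)$ and $\kappa'<\kappa$, and write $g=g_\kappa$. By Lemmas 2 and 3, it suffices to show that $J_{\kappa'}\ge J_\kappa$ and that no $\kappa'$-stable plan blocks.

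*Step 1: $J_{\kappa'}\ge J_\kappa$.* This step holds for all $V$ and $M$. Put $\alpha=\omega-p$, $\beta=\psi(\omega)-\hat p$ and $f(k)=(1-k)\alpha+k\beta$. Then $J_k=\mathbb E\psi(\omega)-\mathbb E[x_k\beta]$.

If $x_\kappa=1$ and $x_{\kappa'}=0$, then $f$ is increasing, so $\beta=f(1)\ge0$. If $x_\kappa=0$ and $x_{\kappa'}=1$, then $f$ is decreasing, so $\beta<0$. Thus $x_{\kappa'}\beta\le x_\kappa\beta$ in every state.

*Step 2: a turning point.* Define
$$
\begin{aligned}
h(u)&:=(1+\kappa Vu)\,[1+M(1-2u)-g(u)\sigma(u)]\\
&=(1-2u)(V+M+\kappa VM)+\kappa[(V+M)u-M].
\end{aligned}
$$
This function is linear and strictly decreasing, with $h(0)\ge0\ge h(1/2)$. Let $u^*\in[0,1/2]$ be its root. For $u\in[u^*,m]$, (F1) and $h(u)\le0$ give
$$g(u)V(1-u)=g(u)X_u-g(u)\sigma(u)\le Z_u-1-M(1-2u)=Mu. \tag{2}$$

*Step 3: no blocking.* Suppose a $\kappa'$-stable $d$ blocks. Then $C(d)<r$ and $K(d)\le0$, and $r\ge pd$ by (F3). Each of the following cases contradicts $(r,p)\in\mathcal P(\kappa)$.

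*Sub-case $d\ge m$.* By (F1), $\Phi_\kappa(d)\ge d$. By (F2), there is a $\kappa$-stable $a\ge d$ with $w\ge pg$ on $[d,a)$. On that interval $\sigma>0$ and $h\le0$, so $C'\le0$. Hence $C(a)\le C(d)<r$.

Since $a\ge1/2$, we have $N(a)\le C(a)<r$. Therefore
$$B(a)-C(a)=V\int_a^1w\,(1+a-2u)\,du\le V(1-a)N(a)\le M(1-a)r.$$
It follows that $K(a)\le B(a)-r-M(1-a)r\le C(a)-r<0$. So $a$ blocks.

*Sub-case $d<m$ and $d\le u^*$.* Now $\Phi_\kappa(d)\le d$, so there is a $\kappa$-stable $a\le d$ with $w\le pg$ on $(a,d]$. On this interval $C'\ge0$. Where $\sigma\ge0$ this follows from $h\ge0$, and where $\sigma<0$ it follows from $u\le1/2$.

Also $X_uw(u)\le pZ_u$ by (F1), so
$$K'(u)\ge M(\min\{r,p\}-pu)\ge0.$$
Hence $C(a)\le C(d)$ and $K(a)\le K(d)$, and $a$ blocks.

*Sub-case $u^*<d<m$.* I show that $J_\kappa\le C(d)$, which contradicts $C(d)<r\le J_\kappa$. Write $N=N(d)$. Stability of $d$ and (F1) give $w\ge p$ at ranks below $d$ and $w\le pg(d)$ at ranks above $d$. By (2),
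$$VN\le pMd. \tag{3}$$
Decompose
$$J_\kappa=d\hat p+\int_d^1\psi(w)\,du+\int_0^d(1-x_\kappa)\beta\,du-\int_d^1x_\kappa\beta\,du.$$

Below $d$ we have $\alpha\ge0$, so $x_\kappa=0$ implies $\beta<0$. The third term is therefore nonpositive.

Above $d$, the quantity $-x_\kappa\beta$ is positive only if $f(\kappa)\ge0>\beta$. In that event $w>p$, and
$$-\beta\le(1-\kappa)(\alpha-\beta)=(1-\kappa)\left[M(p-r)^+-V\varphi(w)\right]. \tag{4}$$

If $r\ge p$, then (4) makes the fourth term nonpositive. By (F6) and (3),
$$J_\kappa-C(d)\le(1-d)(VN-pMd)\le0.$$

If $r<p$, then in the event just described $p-r\le(1-d)p\le(1-d)w$ and $\varphi(w)\ge dw$. Since $M(1-d)-Vd>0$, the fourth term is at most $(1-\kappa)[M(1-d)-Vd]N$. By (F6),
$$J_\kappa-C(d)\le N\left\{V(1-d)+(1-\kappa)[M(1-d)-Vd]\right\}-Md(r-pd).$$
The expression in braces equals $h(d)+Md+\kappa VM(2d-1)$, and $h(d)\le0$. Moreover,
$$r-pd>C(d)-pd\ge pMd(1-d)+N\sigma(d).$$
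Substituting both,
$$J_\kappa-C(d)\le M\left\{VN(2d-1)(\kappa-d)-pMd^2(1-d)\right\}.$$
Finally, $(2d-1)(\kappa-d)\le d(1-d)$, because the left side is affine in $\kappa$ and the inequality holds at $\kappa=0$ and $\kappa=1$. With (3), this gives $J_\kappa\le C(d)$. ∎

**Proof of Proposition 2.** Here $m<1/2$. Choose $m<q<a<1/2$, and set $R=aZ_a+\ell(1-a)X_a$. At $\ell=1$ we have $R=1+(V+M)a(1-a)$, and
$$R>1,\qquad R<a+(1-a)(1+V)\ell,\qquad R>qZ_q+X_q[a-q+\ell(1-a)]. \tag{5}$$
The second inequality holds because $(V+M)a<V$, and the third because $q(1-q)<a(1-a)$. Fix $\ell\in(0,1)$ close enough to $1$ that (5) persists.

Let the values be $H=g_{\kappa_0}(0)$, $H'=g_{\kappa_0}(q)$ and $\ell$, with probabilities $q$, $a-q$ and $1-a$. Both $H$ and $H'$ tend to $1$ as $\kappa_0\to0$. So for all small $\kappa_0>0$,
$$R>H\ge1>H'>(1+\kappa_0V)\ell,\qquad B(q;H)<R.$$
Every stable plan lies in $\{0,q,a,1\}$.

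*Lower bound.* Take inertia $\kappa_0$ and prices $(R,1)$. Then $\Phi_{\kappa_0}(0)=q$, $\Phi_{\kappa_0}(q)=a$ and $\Phi_{\kappa_0}(1)<1$. So $a$ is the only stable plan, and it does not block because $C(a)=R$.

Off the path, the two higher values buy, as in (F5). The value $\ell$ does not, since $(1+\kappa_0V)\ell<1$. Hence $J_{\kappa_0}=a+(1-a)(1+V)\ell>R$, and $\Pi(\kappa_0)\ge R$.

*Upper bound.* Let $(r,p)\in\mathcal P(\kappa)$, and let $d$ be the smallest stable plan. If $d>0$, then $\Phi_\kappa(0)>0$, so $p(1+\kappa M)\le H$. By (F4):

- If $d=0$, then $r\le\mu\le H$.
- If $d=q$, then $r\le B(q;H)$.
- If $d=1$, then $r\le p\le H$.
- If $d=a$, then also $\Phi_\kappa(q)>q$. Hence $r\le R-(1-\bar p)aZ_a$, where $\bar p=\min\{H/(1+\kappa M),\,H'/g_\kappa(q)\}$.

The first three bounds are strictly below $R$. For $\kappa<\kappa_0$ we have $\bar p<1$, because $q>m$. For $\kappa>\kappa_0$ we have $\bar p<1$ if $M>0$. In these cases $\Pi(\kappa)<R$.

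It remains to treat $M=0$ and $\kappa=1$. If $d>0$, then $r\le J_1=\mathbb E\min\{\psi(\omega),p\}\le p\le H$. So $\Pi(1)\le H<R$. ∎

**Proof of Corollary 1.** Proposition 1 gives (a)⇒(b), and Lemma 3 gives (b)⇒(c). The implication (c)⇒(d) is immediate, and Proposition 2 gives (d)⇒(a). ∎

**Proof of Remark 1.** At $\kappa=0$, put $y=\min\{p,1\}$. The stable plan is $1-y$, and (F4) gives $r\le y(2-y^2)/2\le(2/3)^{3/2}$.

At $\kappa=1$ and $p=8/9$, the only stable plan is $a=1/3$, with $B(a)=16/27$. It does not block any $r<16/27$. Since $\psi(z)\ge3z/2$ on $[0,1]$, we have $J_1\ge p-p^2/3>16/27$. ∎

**Proof of Proposition 3.** *(i)* Let $S=\sup_{c>0}B(Q(c);c)$. At $\kappa=0$ and spot price $c$, the only stable plan is $b=Q(c)$. If $r<B(b;c)/(1+M)$, then $K(b)>0$. By (F6), also $J_0\ge cb+X_bN(b)\ge r$. Therefore $\Pi(0)\ge S/(1+M)$.

Now fix $(r,p)\in\mathcal P(\kappa)$, and let $a$ be the smallest stable plan. By (F4), it suffices to prove $B(a;p)\le eS$.

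If $a\le m$, then $c=pg_\kappa(a)\ge p$ satisfies $Q(c)=a$, so $B(a;p)\le S$.

Suppose $a>m$, so that $V>0$. Put
$$b=Q(p),\qquad \eta=pZ_a/V,\qquad n(u)=N(u)/\eta.$$
By (F1) and (F2), $m\le b\le a$, and
$$w(u)\ge pg_\kappa(u)\ge\eta V/X_u\qquad\text{on }[b,a).$$
Hence $X_ue^{n(u)}$ is nonincreasing on $[b,a]$. For every $u\in[b,a]$ it follows that
$$B(a;p)=\eta\,[X_a(1+n(a))-1]\le\eta\,[X_ue^{n(u)}-1]. \tag{6}$$
There are three cases.

- If $n(a)\ge1$, then $B(a;p)\le2X_aN(a)\le2S$.
- If $n(b)\le1$, apply (6) at $b$, together with $e^z\le1+(e-1)z$ on $[0,1]$. This gives
$$B(a;p)\le pbZ_a+(e-1)X_bN(b)\le eB(b;p)\le eS.$$
- Otherwise $n(v)=1$ for some $v\in(b,a)$. Let $c=w(v)$ and $d=\Pr(\omega>c)$. Then $c<p$, $b\le d\le v$, and $w=c$ on $[d,v]$. Thus $c\ge\eta V/X_d$, and
$$n(d)=1+\frac{c(v-d)}{\eta}\ge\frac{X_v}{X_d}.$$
Letting the spot price decrease to $c$ shows that $S\ge X_dN(d)\ge\eta X_v$. By (6) at $v$, $B(a;p)\le e\eta X_v\le eS$.

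*(ii)* Fix $a\in(0,1/2)$. Let $w(u)=Z_u/X_u$ for $u<a$, and $w(u)=0$ otherwise.

At $\kappa=1$ and any $p<1$, we have $\Phi_1(u)>u$ for $u<a$, and $\Phi_1\le a$ everywhere. So $a$ is the only stable plan. The price $r=pa(1+M)/(1+Ma)$ satisfies $pa\le r\le paZ_a=C(a)$. By (F5), $J_1\ge a\hat p=r$. Hence
$$\Pi(1)\ge\frac{a(1+M)}{1+Ma}.$$

At $\kappa=0$ and any $p$, the stable plan $b=Q(p)\le a$ satisfies $pb\le bZ_b/X_b\le(1+M)/V$. For large $V$ we have $\sigma\le0$ on $[0,a]$, so $C(b)\le(1+M)^2/V$. Moreover,
$$X_bN(b)\le\frac{1+M}{V}\,X_b\ln\frac{X_a}{X_b}\le\frac{(1+M)X_a}{eV}.$$
If $b$ does not block, then either $r\le C(b)$ or $(1+M)r<X_bN(b)+(1+2M)pb$. In both cases $r\le a/e+O(1/V)$, uniformly in $p$. Letting $V\to\infty$ and then $a\to0$, and using (i), proves the claim.

*(iii)* Let $\omega$ equal $1$ or $2$ with equal probability, and let $\kappa V\ge1$. If $p>2$, plan $0$ is $\kappa$-stable. If $p\le2$, plan $1$ is $\kappa$-stable. By (F4), $\Pi(\kappa)\le2$.

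Under full updating with $p=2$, the stable plan is $1/2$. Both $C(1/2)$ and $J_0$ exceed $V/4$, so $\Pi(0)\ge V/4$. Now let $V\to\infty$. ∎

**Proof of Proposition 4.** Let the values be $H>L$, with $\Pr(\omega=H)=q$. Fix $(r,p)\in\mathcal P(\kappa)$ and $\kappa'<\kappa$.

Suppose plan $0$ is $\kappa$-stable. Then it does not block, and $r\le\mu$. Whether it blocks does not depend on the spot price. At any spot price above $(1+V)H$ it is the only $\kappa'$-stable plan, and $J_{\kappa'}=\mathbb E\psi(\omega)\ge r$. So $r$ is accepted at inertia $\kappa'$.

Suppose plan $0$ is not $\kappa$-stable. Then it is not $\kappa'$-stable either. Keep the same prices. Step 1 of the proof of Proposition 1 gives $r\le J_{\kappa'}$. If plan $1$ is $\kappa'$-stable, it is also $\kappa$-stable, and so it does not block.

The remaining possibility is that $q$ is $\kappa'$-stable but not $\kappa$-stable. Since $\Phi_\kappa(q)\ge\Phi_\kappa(0)\ge q$, this means
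$$pg_\kappa(q)\le L<pg_{\kappa'}(q).$$
Thus $q>m$, and plan $1$ is $\kappa$-stable. By (F4), $r\le p$. By (F1), $LX_q\ge pZ_q$. Therefore
$$C(q)=pqZ_q+(1-q)LX_q\ge pZ_q\ge r,$$
and $q$ does not block. Lemma 3 completes the proof. ∎

**Proof of Proposition 5.** Write $\lambda=V=M$, and take $\kappa>0$. Lemma 1 and Step 1 of the proof of Proposition 1 apply state by state. So pre-purchasing remains credible at inertia $0$.

The only waiting plan stable at inertia $0$ buys on the set $A_0=\{i:\omega_i\ge p_i\}$. It suffices to show that $A_0$ is not strictly better than the pre-purchase plan $P$.

For a plan with outcome lottery $(Y,\tau)$, put
$$s=\mathbb E(Y-\tau),\qquad G=\mathbb E(Y-Y')^++\mathbb E(\tau-\tau')^+.$$
Its utility is $U=s-\lambda G$. Following the idea of a potential (Monderer and Shapley, 1996), define on waiting plans
$$
\begin{aligned}
\Psi&=\mathbb EY-(1+\kappa\lambda)\mathbb E\tau+\tfrac{\kappa\lambda}{2}\left[\mathbb E\min\{Y,Y'\}+\mathbb E\min\{\tau,\tau'\}\right]\\
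&=\left(1+\tfrac{\kappa\lambda}{2}\right)s-\tfrac{\kappa\lambda}{2}G.
\end{aligned}
$$
Let state $i$ have probability $\pi_i>0$ and a spot offer. Let $\Delta_i$ be the left side of (1) minus its right side in that state. Adding $i$ to the purchase set, or removing it, changes $\Psi$ by
$$\pm\pi_i\Delta_i+\tfrac{\kappa\lambda}{2}\pi_i^2(\omega_i+p_i).$$
A maximizer $A$ of $\Psi$ therefore has $\Delta_i>0$ on $A$ and $\Delta_i<0$ off $A$, so it is $\kappa$-stable. Comparison with the empty set gives $\Psi(A)\ge0$, and hence $s_A\ge0$.

The set $A_0$ maximizes $s$, and
$$U=\tfrac2\kappa\Psi-\left(\tfrac2\kappa+\lambda-1\right)s.$$
Consequently $U(A)\ge U(A_0)$.

Suppose $U(A_0)>U(P)$. Then $U(A)>U(P)$, that is, $\lambda(G_A-G_P)<s_A-s_P$. For independent integrable random variables $\xi$ and $\zeta$, the standard energy-distance identity reads
$$2\mathbb E|\xi-\zeta|-\mathbb E|\xi-\xi'|-\mathbb E|\zeta-\zeta'|=2\int(F_\xi-F_\zeta)^2\ge0.$$
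Apply it in each dimension, using $z^+=(|z|+z)/2$. The expected loss from pre-purchasing against the reference of $A$ is then at least $\frac\lambda2(G_A+G_P+s_A-s_P)$. The gain from this deviation is thus at most
$$\left(1+\tfrac\lambda2\right)(s_P-s_A)+\tfrac\lambda2(G_A-G_P)<\tfrac{1+\lambda}{2}(s_P-s_A)\le0,$$
where the last step uses $s_P=\mu-r\le0\le s_A$.

So $A$ is stable, credible, and strictly better than $P$. This contradicts the assumption that $P$ is a PPE at inertia $\kappa$. ∎
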